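\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\score}{\mathtt{score}}
\newcommand{\chg}{\mathtt{chg}}
\newcommand{\add}{\mathtt{add}}
\newcommand{\del}{\mathtt{del}}
\newcommand{\capa}{\mathtt{cap}}
\newcommand{\Bup}{\mathtt{Borda}_{\uparrow}}
\newcommand{\Bdown}{\mathtt{Borda}_{\downarrow}}
\newcommand{\Bav}{\mathtt{Borda}_{av}}

\begin{document}
\title{Controlling Top-Truncated Elections by Both Adding and Deleting Votes:
Separate and Shared Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Both Adding and Deleting Top-Truncated Votes}
\institute{}
\maketitle

\begin{abstract}
In a $t$-truncated election every vote ranks at most $t$ candidates. The Borda
rule extends to such votes by rounding up, rounding down, or averaging. Zhou,
Wang, and Guo showed that, under each variant, making a given candidate the
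unique winner by adding $\ell$ votes is FPT in $\ell$ and $t$, and that the same
holds for deleting $\ell$ votes. We ask what happens if the chair may use both
operations, with either two separate budgets or one shared budget. We determine
the complexity with respect to the total number $\ell$ of operations for every
constant $t$, in the unique-winner model. For $t\ge3$, all three variants are
W[1]-complete in both budget models. For $t=2$, the rounding matters: with
separate budgets, round-down Borda is FPT, whereas round-up and average Borda
are W[1]-complete. With a shared budget and $t=2$, all three are FPT. We also
classify every fixed scoring vector
$\langle\alpha_1,\dots,\alpha_t,0,\dots,0\rangle$ with $\alpha_t>0$. With separate
budgets the problem is FPT if $t\le2$. With a shared budget it is FPT if
$t\le2$ or the rule is $3$-approval. All other cases are W[1]-complete. The
tractable cases are solvable in $O^*(2^{O(\ell)})$ time.
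\end{abstract}

\section{Introduction}
The organizer of an election can affect its result by deciding who takes part.
Bartholdi et al.~\cite{BTT} proposed to measure the resistance of a voting rule
to such \emph{control} by the complexity of finding a successful attack. Two
basic attacks are constructive control by adding votes (CCAV) and by deleting
votes (CCDV), where a chair wants a special candidate $p$ to win. For pure
scoring rules, the classical complexity of both problems is given by dichotomy
theorems~\cite{HHS,HS}.

With the number $\ell$ of operations as parameter, Borda elections with complete
votes resist both attacks: CCAV and CCDV are W[2]-hard~\cite{LZ,ZWG}. Short
votes remove this protection. Yang and Guo~\cite{YG} gave FPT algorithms for both
problems under $t$-approval with constant $t$. Zhou, Wang, and Guo~\cite{ZWG}
considered votes that rank at most $t$ candidates, scored by one of the variants
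$\Bup$, $\Bdown$, and $\Bav$, and proved both problems FPT in $\ell$ and $t$. The
choice of variant is known to affect the complexity of
manipulation~\cite{NW,ML}, but the three variants receive the same
classification in every control problem of~\cite{ZWG}.

A chair who can recruit some voters may well be able to exclude others.
Faliszewski et al.~\cite{FHH} introduced \emph{multimode} control to model such
combined attacks, with either a separate budget for each operation or a shared
budget. They showed that the shared model reduces to the separate one, that the
combination of adding and deleting votes is polynomial-time solvable for
plurality, and that for some rules two easy modes combine into a hard one. Later
work includes multimode control for sequential voting procedures~\cite{Y} and
the classical complexity of replacing votes~\cite{ENRRYZ}. We ask whether
truncated Borda elections remain easy to control when votes may be both added
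and deleted. To the best of our knowledge, the complexity of this problem with
respect to $\ell$ has not been studied, even for $t$-approval.

{\bf Our results:} We answer the question for every constant $t$ and both budget
models, in the unique-winner model. The classification covers the three Borda
variants and all fixed scoring vectors with $t$ positive entries; see
Table~\ref{tab}. It has three notable features.

First, two FPT attacks combine into a W[1]-complete one. In the hard cases with
$t\ge3$, the Exponential Time Hypothesis (ETH) even excludes running time
$f(\ell)N^{o(\ell/\log\ell)}$, where $N$ is the input size. Exhaustive search is
therefore close to optimal in these cases.

Second, the Borda variants differ. With $m$ candidates, $t=2$, and separate
budgets, every fixed pair of scores gives an FPT problem, including the pair
$\langle2,1\rangle$ of $\Bdown$. The pair $\langle m-1,m-2\rangle$ of $\Bup$ gives a
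W[1]-complete problem, and so does $\Bav$.

Third, the budget models differ. For $3$-approval, and for $\Bup$ and $\Bav$ with
$t=2$, only the shared model is tractable. Hence the reduction of~\cite{FHH} has
no parameterized converse unless FPT${}={}$W[1].

\begin{table}[t]
\centering
\caption{Constructive control by both adding and deleting votes, for constant
$t$ and with the total number $\ell$ of operations as parameter. ``W[1]-c'' means
W[1]-complete; membership is Theorem~\ref{thm:member}. Results marked $\star$ are
from~\cite{FHH}.}
\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
 & Rule & Separate budgets & Shared budget\\
\midrule
$t=1$ & all & P $(\star)$ & P $(\star)$\\
\midrule
$t=2$ & $\Bdown$, fixed vectors & FPT [Thm.~\ref{thm:two}] & FPT [Thm.~\ref{thm:two}]\\
 & $\Bup$, $\Bav$ & W[1]-c [Thm.~\ref{thm:up}] & FPT [Thm.~\ref{thm:two}]\\
\midrule
$t\ge3$ & $3$-approval & W[1]-c [Thm.~\ref{thm:app}] & FPT [Thm.~\ref{thm:3app}]\\
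 & other fixed vectors & W[1]-c [Thms.~\ref{thm:nonapp}, \ref{thm:app}] & W[1]-c [Thms.~\ref{thm:nonapp}, \ref{thm:app}]\\
 & Borda variants & W[1]-c [Thm.~\ref{thm:nonapp}] & W[1]-c [Thm.~\ref{thm:nonapp}]\\
\bottomrule
\end{tabular}
\end{table}

We also correct one entry of~\cite[Table~2]{ZWG}, which lists CCDV with $t=2$ as
polynomial-time solvable with reference to~\cite{HS}. For
$\langle2,1,0,\dots,0\rangle$, the dichotomy of~\cite{HS} in fact gives
NP-completeness, in the co-winner model. Theorem~\ref{thm:np} gives a short
hardness proof for all three variants in the unique-winner model.

Our methods are closest to those used for local search in $3$-set packing.
There, Cygan~\cite{C} showed that searching all small exchanges is W[1]-hard,
while exchanges of bounded pathwidth can be found by color coding~\cite{AYZ}. In
our tractable cases, we show that some solution has the shape of a forest or
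uses additions only.

\section{Preliminaries}
An election $(C,V)$ consists of a set $C$ of $m$ candidates and a multiset $V$ of
votes. We write $\score(c,v)$ for the points that $c$ obtains from a vote $v$, and
$\score(c,V)$ for their sum over $V$. The special candidate is $p$, and all other
candidates are \emph{rivals}. Candidate $p$ is the \emph{unique winner} if its
score exceeds that of every rival.

\subsection{Top-Truncated Votes and Scoring Rules}
A \emph{$t$-truncated vote} $v$ is a linear order of $|v|\le t$ candidates.
Throughout, $t$ is a constant. Empty votes have no effect and are ignored. We
assume $m>t$, since otherwise the number of distinct votes is constant and our
problems are polynomial-time solvable by enumeration. Unranked candidates obtain
no points, and the candidate in position $i$ of $v$ obtains
\begin{itemize}
\item $m-i$ points under $\Bup$ (round up);
\item $|v|-i+1$ points under $\Bdown$ (round down);
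\item $\frac{m+|v|+1}{2}-i$ points under $\Bav$ (average).
\end{itemize}
The usual definition of $\Bav$ awards $m-i$ points to position $i$ and
$\frac{m-|v|-1}{2}$ points to each unranked candidate. We have subtracted the
latter amount from all candidates, which preserves all score differences.

A \emph{fixed vector} is a sequence of integers
$\alpha_1\ge\dots\ge\alpha_t\ge1$ that does not depend on $m$. Without loss of
generality, their greatest common divisor is $1$. Under a fixed vector, every
vote ranks exactly $t$ candidates and position $i$ obtains $\alpha_i$ points. This
is the same as applying $\langle\alpha_1,\dots,\alpha_t,0,\dots,0\rangle$ to complete
votes. The all-ones vector is \emph{$t$-approval}.

A \emph{rule} $\delta$ is a Borda variant or a fixed vector. For a Borda variant,
too, $\alpha_i$ denotes the score of position $i$ in a vote of length $t$. In this
case $\alpha_i-\alpha_{i+1}=1$ and $\alpha_t\ge1$, so $\alpha_1/\alpha_t\le t$. Under
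every rule, a vote gives each candidate at most $\alpha_1$ points.

\subsection{Problem Definitions}
\begin{quote}
{\bf Constructive Control by Adding and Deleting Votes} ($t$-CCADV-$\delta$)\\
{\bf Input}: Candidates $C$ with $p\in C$, multisets $V$ of registered and $V^*$ of
unregistered $t$-truncated votes, and a budget.\\
{\bf Question}: Are there $A\subseteq V^*$ and $D\subseteq V$ within the budget such
that $p$ is the unique $\delta$-winner of $(C,(V\setminus D)\cup A)$?
\end{quote}
\emph{Separate budgets} are integers $\ell_a,\ell_d$ and require $|A|\le\ell_a$ and
$|D|\le\ell_d$; we then put $\ell=\ell_a+\ell_d$. A \emph{shared budget} is an integer
$\ell$ and requires $|A|+|D|\le\ell$. The parameter is always $\ell$.

A pair $(A,D)$ as in the question is a \emph{solution}. We let $\add(c)$ and
$\del(c)$ be the numbers of votes in $A$ and in $D$ that rank $c$, and we put
$\chg(c)=\score(c,A)-\score(c,D)$. Candidate $c$ is \emph{untouched} if
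$\add(c)=\del(c)=0$. Adding a vote that does not rank $p$ never helps, so we
assume that all votes in $V^*$ rank $p$. For $t=1$ every rule is equivalent to
plurality, and both versions of the problem are in P~\cite{FHH}.

\medskip
{\bf Example 1:} Consider $\Bdown$ with $V=\{a>b,\ a>b,\ p>b\}$, $V^*=\{p>a\}$, and
$\ell_a=\ell_d=1$. The scores of $(p,a,b)$ are $(2,4,3)$. The addition alone gives
$(4,5,3)$, and deleting one vote $a>b$ alone gives $(2,2,2)$. The two operations
together give $(4,3,2)$ and form a solution.

\subsection{Parameterized Complexity}
We use the standard notions of FPT, W[1], and ETH~\cite{book}. The notation $O^*$
hides factors polynomial in the input size $N$. Our W[1]-hardness proofs start
from {\sc Clique}, parameterized by the clique size, and from {\sc 2-CSP}.

An instance of {\sc 2-CSP} consists of a graph $H$ with $h$ edges whose vertices
are integers, an alphabet $\Sigma$, and a relation
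$\mathcal R_{ij}\subseteq\Sigma^2$ for each edge $\{i,j\}$ with $i<j$. It is
satisfiable if there are values $u_i\in\Sigma$ with $(u_i,u_j)\in\mathcal R_{ij}$
for all edges. The problem generalizes {\sc Clique} and is W[1]-hard with respect
to $h$. Marx~\cite{M} (see also \cite[Theorem~1.4]{KMPS}) proved that, under ETH,
it has no algorithm with running time $f(h)|\Sigma|^{o(h/\log h)}$ for any
computable $f$. We may assume that $H$ is connected: removing isolated vertices
and linking the components by trivial constraints at most doubles $h$.

\begin{theorem}\label{thm:member}
For every constant $t$ and every rule $\delta$, $t$-CCADV-$\delta$ is in W[1] in both
budget models.
\end{theorem}
\begin{proof}
By Chen et al.~\cite{CFG}, it suffices to give a nondeterministic RAM program
whose running time, registers, and stored numbers are bounded by
$f(\ell)N^{O(1)}$, and which guesses only during its last $f'(\ell)$ steps, for
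computable $f$ and $f'$. We first compute all scores, doubled to make them
integers, and sort the rivals by score. We then guess $A$ and $D$ and update the
scores of the at most $t\ell$ touched candidates. The best untouched rival, if
there is one, is among the first $t\ell+1$ rivals of the sorted list. Thus the
guess is checked in a number of steps that depends only on $\ell$. \qed
\end{proof}

\section{Parameterized Complexity for Three or More Ranked Candidates}
We first prove the hardness results for $t\ge3$, and then give the algorithm for
the one exception. The tools of both parts are used again in
Section~\ref{sec:two}.

\subsection{Hardness Results}
Each reduction specifies a budget and a \emph{core}. The core consists of a set
$R$ of rivals, a multiset $V_0$ of registered votes that do not rank $p$, and the
multiset $V^*$. A core vote places candidates of $R\cup\{p\}$ in some of the $t$
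positions, and we fill each remaining position with a new dummy candidate.

We complete the candidate set as follows, for any $t\ge2$. We create $\ell+1$
\emph{guards}. Let $\rho\ge\alpha_1/\alpha_t$ be an integer constant, with $\rho=t$ for
the Borda variants. Each guard and each member of $R\cup\{p\}$ receives $4\rho$
private groups of $t-1$ dummies. We may also create further dummies that no vote
ranks, and under $\Bav$ we use them to make $m+t$ odd. Now $m$ is determined, and
so are $\alpha_1,\dots,\alpha_t$. They are integers with greatest common divisor $1$.
The numbers in the next lemma are chosen afterwards and may depend on them.

\begin{lemma}\label{lem:pad}
Let a \emph{gain} $\gamma\ge0$ and \emph{slacks} $\sigma(c)$, $c\in R$, be integers
of polynomially bounded absolute value. In polynomial time, $V_0$ can be extended
to a multiset $V$ by \emph{filler} votes of length $t$ such that:
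\begin{enumerate}
\item[(P1)] Each filler ranks exactly one candidate that is not a dummy.
\item[(P2)] For every solution $(A,D)$ there is an integer $\Delta$ with
$0\le\Delta\le\score(p,A)-\gamma$ and $\chg(c)\le\sigma(c)+\Delta$ for all $c\in R$.
\item[(P3)] If $A\subseteq V^*$ and $D\subseteq V_0$ are within the budget,
$\score(p,A)=\gamma$, and $\chg(c)\le\sigma(c)$ for all $c\in R$, then $(A,D)$ is a
solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=\alpha_1^2+(|V_0|+2)\alpha_1+\gamma+\max_{c\in R}|\sigma(c)|$. We raise the
score of each $c\in R$ to $T-\sigma(c)$, that of each guard to $T$, and that of $p$
to $T+1-\gamma$. Each target is at most $2T$ and exceeds the score obtained from
$V_0$ by at least $\alpha_1^2$.

The $\alpha_i$ generate the integers modulo $\alpha_1$, so breadth-first search
writes each residue as a sum of fewer than $\alpha_1$ of them. Hence every integer
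that is at least $\alpha_1^2$ is a sum of $\alpha_i$'s. We write the missing score of
a candidate $c$ in this way. For each summand $\alpha_i$ we create a filler with
$c$ in position $i$ and one of the groups of $c$ in the other positions, using the
groups in cyclic order. Since $c$ has at most $2T/\alpha_t$ fillers, each of its
dummies obtains at most
$\alpha_1\bigl(\frac{2T}{4\rho\alpha_t}+1\bigr)\le\frac T2+\alpha_1\le T$ points. A dummy
of a core vote never has more than $\alpha_1\le T$ points.

Property (P1) is clear. In (P3), $p$ ends with $T+1$ points and every rival with
at most $T$. For (P2), let $T+1+\Delta$ be the final score of $p$. Then
$\Delta\le\score(p,A)-\gamma$. Some guard is untouched, so $\Delta\ge0$. Finally, each
$c\in R$ satisfies $T-\sigma(c)+\chg(c)\le T+\Delta$. \qed
\end{proof}

A surplus $\Delta>0$ relaxes the constraints of all rivals at once. The first step
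in each correctness proof below is to show that the chair cannot achieve a
surplus.

Both reductions for $t\ge3$ use the following encoding of a connected {\sc 2-CSP}
instance. It is based on the standard replacement of a variable by a cycle of
equalities. A \emph{dart} is an ordered pair $(i,j)$ of adjacent vertices of $H$,
so there are $2h$ darts. We order the darts leaving each $i$ cyclically and write
$(i,j^+)$ for the successor of $(i,j)$. A \emph{state} is a triple $\nu=(i,j,u)$
consisting of a dart and a value $u\in\Sigma$. Each state $\nu$ has three
\emph{ports} $g_\nu$, $r_\nu$, and $z_\nu$. We define two sorts of \emph{pairs} of
ports:
\begin{itemize}
\item $(g_{i,j,u},\,r_{i,j^+,u})$ for every state $(i,j,u)$;
\item $(z_{i,j,u},\,z_{j,i,u'})$ for every edge $\{i,j\}$ with $i<j$ and every
$(u,u')\in\mathcal R_{ij}$.
\end{itemize}
A \emph{tiling} consists of a set $S$ of $2h$ states and a set of $3h$ pairs that
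partitions the ports of the states in $S$.

\begin{lemma}\label{lem:tile}
The {\sc 2-CSP} instance is satisfiable if and only if a tiling exists.
\end{lemma}
\begin{proof}
A satisfying assignment $(u_i)$ gives a tiling with the states $(i,j,u_i)$.
Conversely, consider a tiling and a state $(i,j,u)\in S$. The pair covering
$g_{i,j,u}$ shows that $(i,j^+,u)\in S$. The pair covering $z_{i,j,u}$ shows that
$(j,i,u')\in S$ for some $u'$ that satisfies the constraint on $\{i,j\}$ together
with $u$. Since $H$ is connected, every dart occurs in $S$. Since $|S|=2h$, every
dart occurs exactly once. Thus all darts leaving $i$ carry the same value $u_i$,
and these values satisfy all constraints. \qed
\end{proof}

\begin{theorem}\label{thm:nonapp}
Let $t\ge3$ be a constant, and let $\delta$ be a Borda variant or a fixed vector
other than $t$-approval. In both budget models, $t$-CCADV-$\delta$ is W[1]-hard and,
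under ETH, has no algorithm with running time $f(\ell)N^{o(\ell/\log\ell)}$.
\end{theorem}
\begin{proof}
We reduce from {\sc 2-CSP}. Note that $\alpha_1>\alpha_t$. The set $R$ consists of all
ports and one more rival $w$. We write $[a,b,c]$ for a vote with $a$, $b$, and $c$
in positions $1$, $2$, and $t$. The core votes are
\begin{align*}
V_0:&\quad [w,r_\nu,g_\nu]\ \text{ and }\ [w,z_\nu,g_\nu] &&\text{for each state }\nu,\\
V^*:&\quad [c,c',p] &&\text{for each pair }(c,c').
\end{align*}
An $r$-port or $z$-port $c$ has the same position in all votes of $V^*$ that rank
it. Let $\lambda(c)$ be the score of this position: $\lambda(c)=\alpha_1$ if
$c=z_{i,j,u}$ with $i<j$, and $\lambda(c)=\alpha_2$ otherwise. We set $\ell_a=3h$ and
$\ell_d=4h$, or $\ell=7h$ in the shared model. We apply Lemma~\ref{lem:pad} with
\[
\gamma=3h\alpha_t,\qquad \sigma(w)=-4h\alpha_1,\qquad \sigma(g_\nu)=\alpha_1-\alpha_t-1,
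\]
and with $\sigma(c)=\lambda(c)-1$ for each $r$-port and $z$-port $c$.

\noindent``$\Longrightarrow$'': Given a tiling, we delete both core votes of each
state in $S$ and add the votes of the $3h$ pairs. Then $p$ gains $\gamma$ points and
$\chg(w)=\sigma(w)$. For $\nu\in S$ we have
$\chg(g_\nu)=\alpha_1-2\alpha_t\le\sigma(g_\nu)$, and
$\chg(c)=\lambda(c)-\alpha_2\le\sigma(c)$ for $c\in\{r_\nu,z_\nu\}$. The other ports are
untouched and have nonnegative slack. By (P3), this is a solution in both
models.

\noindent``$\Longleftarrow$'': Let $(A,D)$ be a solution in either model, so that
$|A|+|D|\le7h$. By (P2), $|A|=3h+e$ for some $e\ge0$, and $\Delta\le e\alpha_t$.
Applying (P2) to $w$ gives
\[
-(4h-e)\alpha_1\le-|D|\alpha_1\le-\del(w)\alpha_1\le\chg(w)\le-4h\alpha_1+e\alpha_t .
\]
Since $\alpha_1>\alpha_t$, we obtain $e=0$, $\Delta=0$, and $\del(w)=|D|=4h$. So every
deleted vote ranks $w$, and by (P1) no deleted filler ranks a port.

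For an $r$-port or $z$-port $c$, (P2) now reads
$\lambda(c)\add(c)-\alpha_2\del(c)\le\lambda(c)-1$. As $\alpha_2\le\lambda(c)$, this
implies $\add(c)\le\del(c)$. A port $g_\nu$ occurs in only one vote of $V^*$. If
that vote is added, then $\alpha_1-\alpha_t\del(g_\nu)\le\alpha_1-\alpha_t-1$, and so
$\del(g_\nu)\ge2$. Hence $\add(g_\nu)\le\del(g_\nu)/2$. Summing over all ports,
\[
6h=2|A|\le\sum_\nu\Bigl(\del(r_\nu)+\del(z_\nu)+\tfrac12\del(g_\nu)\Bigr)
=\tfrac32|D\cap V_0|\le6h .
\]
Thus the inequality of each port is tight. In particular, $\del(g_\nu)$ is even,
so either both or none of the two core votes of $\nu$ are deleted. Let $S$ be the
set of the $2h$ states for which both are deleted. Then $\add(c)=1$ for the ports
of $S$, and $\add(c)=0$ for all other ports. This is a tiling.

The reduction takes polynomial time and $\ell=O(h)$, so both claims follow from
Lemma~\ref{lem:tile}. \qed
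\end{proof}

Under $t$-approval, an added vote is worth as much to $p$ as a deleted vote is to
$w$, so the above argument for $e=0$ fails. We repair it by placing $w$ in the
added votes as well, which takes a fourth position.

\begin{theorem}\label{thm:app}
For $t$-approval, the conclusions of Theorem~\ref{thm:nonapp} hold with separate
budgets for every constant $t\ge3$, and with a shared budget for every constant
$t\ge4$.
\end{theorem}
\begin{proof}
The set $R$ contains all ports, each with slack $0$. For each state, $V_0$ has one
vote ranking its three ports. For each pair, $V^*$ has one vote ranking $p$ and
the two ports. If $t\ge4$, all these votes also rank a rival $w\in R$ with
$\sigma(w)=h$. We set $\gamma=3h$, and $\ell_a=3h$ and $\ell_d=2h$, or $\ell=5h$ in the
shared model.

\noindent``$\Longrightarrow$'': We delete the votes of the states of a tiling and
add the votes of its pairs. Then $\chg(c)=0$ for all ports and, if $t\ge4$,
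$\chg(w)=h$. So (P3) applies.

\noindent``$\Longleftarrow$'': By (P2), a solution has $|A|=3h+e$ with
$0\le\Delta\le e$, and hence $|D|\le2h-e$. Separate budgets force $e=0$. With a
shared budget and $t\ge4$, we have $h+2e\le|A|-|D|\le\chg(w)\le h+e$, and again
$e=0$. Thus $\Delta=0$, and $\add(c)\le\del(c)$ for every port $c$. Summing over the
ports and using (P1),
\[
6h=2|A|\le3|D\cap V_0|+|D\setminus V_0|\le6h .
\]
So $D$ consists of the core votes of $2h$ states, and $\add(c)=\del(c)$ for all
ports. This is a tiling. \qed
\end{proof}

\subsection{Solutions Shaped like Forests}
We now develop the algorithmic tools, for any constant $t$ and any rule. Under
$\Bav$ we double all scores to make them integers.

Let $K_0$ consist of $p$ and the $t\ell$ rivals with the highest scores in $V$, with
ties broken arbitrarily. If there are fewer rivals, let $K_0=C$. Given a set
$K\supseteq K_0$, we call the candidates outside $K$ \emph{free}. If $F$ is the final
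score of $p$, the \emph{capacity} of a free candidate $c$ is
$\capa(c)=F-1-\score(c,V)$. In a solution, $\chg(c)\le\capa(c)$. Moreover
$\capa(c)\ge0$, because one of the $t\ell+1$ rivals in $K_0\cup\{c\}$ is untouched,
and its score is at least that of $c$.

An \emph{incidence} of $c$ is a pair $(v,c)$ such that $v\in A\cup D$ ranks $c$. Its
\emph{weight} is $\score(c,v)$ if $v\in A$, and $-\score(c,v)$ if $v\in D$. Its
\emph{kind} records whether $v$ is added or deleted, the length of $v$, and the
position of $c$. There are constantly many kinds, and the kind determines the
weight. A solution is \emph{$K$-simple} if the incidences of each free candidate
$c$ can be partitioned into \emph{blocks} such that:
\begin{enumerate}
\item[(S1)] At most one block of $c$ has positive total weight, and this weight
is at most $\capa(c)$.
\item[(S2)] The bipartite graph that joins each vote of $A\cup D$ to the blocks
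containing its incidences is a forest.
\end{enumerate}
A block of nonpositive weight cannot harm $p$, whatever else happens to its
candidate. This is why the blocks of one candidate can be searched for
separately.

\begin{lemma}\label{lem:search}
Given $K\supseteq K_0$ with $|K|=O(\ell)$, one can in $O^*(2^{O(\ell)})$ time either
find a solution or correctly report that no $K$-simple solution exists. This
holds in both budget models.
\end{lemma}
\begin{proof}
We enumerate all multisets $Q$ of at most $t\ell$ \emph{tokens}, where a token is a
member of $K$ together with a kind. There are $2^{O(\ell)}$ such multisets. We read
$Q$ as the list of all incidences of members of $K$. It then determines their
final scores, including $F$, and all capacities. We discard $Q$ if a rival in $K$
ends with at least $F$ points or a capacity is negative.

Next we build a \emph{host graph}. Its vertices are the votes of $V\cup V^*$, the
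tokens of $Q$, and $\ell+1$ copies of each free candidate $c$. One copy has
capacity $\capa(c)$ and the others have capacity $0$. Suppose that $v$ ranks $c$,
and let $\kappa$ be the kind that $(v,c)$ has if $v$ is used. If $c$ is free, we
join $v$ to all copies of $c$. Otherwise we join $v$ to all tokens $(c,\kappa)$.
These edges receive the label $\kappa$.

A \emph{pattern} is a forest of vote nodes, token nodes, and block nodes, with
edges labelled by kinds, such that:
\begin{itemize}
\item every edge has exactly one vote node as an end, and no node is isolated;
\item the labels at a vote node are the $L$ kinds of one added or one deleted
vote of some length $L$, each occurring once;
\item the numbers of added and deleted vote nodes are within the budget;
\item there are exactly $|Q|$ token nodes, each of degree one.
\end{itemize}
The weight of a block node is the total weight of its labels. A pattern has at
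most $(t+1)\ell$ nodes and is described by a depth-first traversal string of
length $O(\ell)$ over a constant alphabet. So we can enumerate all patterns in
$2^{O(\ell)}$ time.

An \emph{embedding} is an injective map from a pattern to the host graph that
preserves labelled edges. It must send vote nodes to votes, token nodes to
tokens, and each block node to a copy whose capacity is at least the weight of
the node. The votes used by an embedding form a solution. Indeed, their
incidences correspond one-to-one to the edges of the pattern. Those of members
of $K$ are exactly the ones listed in $Q$. For a free $c$, the value $\chg(c)$ is at
most the total capacity $\capa(c)$ of its copies. Conversely, a $K$-simple solution
defines a multiset $Q$ that is not discarded. Attaching its tokens as leaves to
the forest of (S2) gives a pattern. This pattern has an embedding by (S1), since
each candidate has at most $\ell$ blocks.

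It remains to find an embedding of a given pattern, which is the forest case of
color coding~\cite{AYZ}. If the pattern has $k$ nodes, we try all $k$-colorings of
the host graph from a perfect hash family of size $2^{O(k)}\log N$. For each
pattern node and each possible image, we compute bottom-up the color sets of the
colorful embeddings of its subtree. We then combine disjoint color sets for the
components. Labels and capacities are local conditions in this dynamic program,
which takes $O^*(2^{O(k)})$ time. \qed
\end{proof}

\begin{lemma}\label{lem:simple}
Let $K\supseteq K_0$, and let $(A,D)$ be a solution in which each added vote ranks
at most one free candidate. Then $(A,D)$ is $K$-simple if
\begin{enumerate}
\item[(a)] $D=\emptyset$, or
\item[(b)] there is $\omega>0$ such that each added vote gives $\omega$ points to its
free candidate, if it ranks one, and each deleted vote gives $\omega$ points to all
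but at most one of the free candidates that it ranks.
\end{enumerate}
\end{lemma}
\begin{proof}
Added votes have degree at most one in the graph of (S2), so they lie on no
cycle. In case (a), it therefore suffices to put all incidences of a candidate
into one block.

In case (b), fix a free candidate $c$. We form as many blocks as possible that
consist of one incidence of weight $\omega$ and one of weight $-\omega$. If an
incidence of weight $-\omega$ remains, then no positive incidence remains, and we
make all remaining incidences singleton blocks. Otherwise the remaining
incidences, if any, form one block of weight $\chg(c)\le\capa(c)$. Thus (S1)
holds. Moreover, an incidence of weight $-\omega$ is the only incidence of a deleted
vote in its block, so this block lies on no cycle. A vote on a cycle would
therefore be a deleted vote with two incidences of free candidates whose weights
differ from $-\omega$. This contradicts (b). \qed
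\end{proof}

\begin{theorem}\label{thm:3app}
For $3$-approval, $3$-CCADV with a shared budget is solvable in
$O^*(2^{O(\ell)})$ time.
\end{theorem}
\begin{proof}
Each vote of $V^*$ ranks $p$ and two rivals, so we can view $V^*$ as the edges of a
multigraph on the rivals. We compute a maximal matching $M$ in it.

If $|M|\le\ell+3$, let $K$ consist of $K_0$ and the rivals covered by $M$. Then every
vote of $V^*$ ranks at most one free candidate. By Lemma~\ref{lem:simple}(b) with
$\omega=1$, every solution is $K$-simple, and Lemma~\ref{lem:search} applies.

Suppose that $|M|>\ell+3$, and consider a solution that deletes a vote $v$. Some
vote $v'\in M\setminus A$ shares no rival with $v$. If we keep $v$ and add $v'$ instead,
then $p$ gains at least one point and each rival gains at most one. The number of
operations is unchanged. Repeating this step gives a solution without deletions.
What remains is CCAV for $3$-approval, which is a matching problem~\cite{L}. For
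each $a\le\ell$, we test in polynomial time whether there are $a$ edges of which
at most $\score(p,V)+a-1-\score(c,V)$ meet $c$, for every rival $c$. \qed
\end{proof}

\section{Complexity for Two Ranked Candidates}\label{sec:two}
For $t=2$, an unregistered vote has the form $p>x$ or $y>p$, or it ranks $p$ alone.
The algorithm shows that, outside a small set $K$, one of the first two forms
suffices. An exchange between these forms also underlies the CCAV algorithm for
$\langle\alpha_1,\alpha_2,0,\dots,0\rangle$ in~\cite{HHS}.

\begin{theorem}\label{thm:two}
$2$-CCADV-$\delta$ is solvable in $O^*(2^{O(\ell)})$ time
\begin{enumerate}
\item[(i)] with a shared budget, for each Borda variant and each fixed vector;
\item[(ii)] with separate budgets, for $\Bdown$ and each fixed vector.
\end{enumerate}
In (ii), the degree of the polynomial factor depends on the vector.
\end{theorem}
\begin{proof}
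Let $X$ be the set of rivals $x$ for which $V^*$ contains the vote $p>x$.

Suppose first that $|X|\le3\ell$, and let $K=K_0\cup X$. An added vote can then rank
a free candidate only in the form $y>p$. A deleted vote either has length one or
gives $\alpha_1$ points to its first candidate. By Lemma~\ref{lem:simple}(b) with
$\omega=\alpha_1$, every solution is $K$-simple, and Lemma~\ref{lem:search} applies.

Now suppose that $|X|>3\ell$. Then every solution leaves more than $\ell$ members of
$X$ untouched.

(i) Take a solution with $d=|D|\ge1$. We cancel all deletions and instead add $d$
votes $p>x$ for distinct untouched rivals $x$. Then $p$ gains at least $d\alpha_1$
points. Each chosen $x$ gains $\alpha_2\le d\alpha_1$ points, and every other rival
gains at most $d\alpha_1$. So we obtain a solution without deletions. It is
$K_0$-simple by Lemma~\ref{lem:simple}(a), and Lemma~\ref{lem:search} applies.

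(ii) If $\alpha_1=\alpha_2$, every solution is $K_0$-simple by
Lemma~\ref{lem:simple}(b). Otherwise let
\[
q=\frac{\alpha_2}{\alpha_1-\alpha_2},
\]
which is a constant for the rules in (ii). Take a solution that adds $j\ge q$
votes of the form $y>p$. We replace all of them by votes $p>x$ for $j$ distinct
untouched rivals $x$. Then $p$ gains $j(\alpha_1-\alpha_2)\ge\alpha_2$ points, each
chosen $x$ gains $\alpha_2$ points, and no other rival gains. The result is again a
solution.

Hence every yes-instance has a solution that adds fewer than $q$ votes $y>p$. Let
$Y$ be the set of their first candidates. By Lemma~\ref{lem:simple}(b) with
$\omega=\alpha_2$, this solution is $(K_0\cup Y)$-simple. It suffices to apply
Lemma~\ref{lem:search} to $K_0\cup Y$ for each of the polynomially many sets $Y$ of
fewer than $q$ rivals. \qed
\end{proof}

If $\alpha_1>\alpha_2$, polynomial time is not possible unless P${}={}$NP, even
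without additions. For fixed vectors and co-winners this is due to~\cite{HS}.

\begin{theorem}\label{thm:np}
Let $\delta$ be a Borda variant or a fixed vector with $\alpha_1>\alpha_2$. Then
$2$-CCADV-$\delta$ is NP-hard even if $V^*=\emptyset$.
\end{theorem}
\begin{proof}
It is NP-hard to decide whether a graph on $3k$ vertices contains $k$ disjoint
paths on three vertices~\cite{KH}. Let $R$ be the vertex set. For each edge
$\{u,u'\}$, $V_0$ contains the votes $u>u'$ and $u'>u$. We allow $2k$ deletions and
apply Lemma~\ref{lem:pad} with $\gamma=0$ and $\sigma(u)=-\alpha_2-1$ for all $u\in R$.

\noindent``$\Longrightarrow$'': For each path with ends $u,u'$ and center $c$, we
delete $u>c$ and $u'>c$. Every vertex loses $\alpha_1$ or $2\alpha_2$ points, and both
amounts are at least $\alpha_2+1$. So (P3) applies.

\noindent``$\Longleftarrow$'': Here $\Delta=0$, so each vertex is first in some
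deleted vote or second in at least two. Let each deleted vote give two units to
its first candidate and one unit to its second. Each of the $3k$ vertices
receives at least two units, and there are at most $6k$ units. So all units go to
vertices, and each vertex receives exactly two. Thus $D\subseteq V_0$, and in $D$
each vertex is either first once and never second, or second twice and never
first. The deleted votes form the required paths. \qed
\end{proof}

For $\Bup$ and $\Bav$, the ratio $q$ in the proof of Theorem~\ref{thm:two} grows with
$m$. Writing $\beta=\alpha_2$, we have $\alpha_1=\beta+1$, and this small difference
rewards the chair for concentrating operations on few rivals. A rival with slack
$\beta-s$ that loses $s$ first places can absorb $s+1$ second places. A rival with
slack $0$ that loses $j\ge1$ second places can absorb at most $j-1$ first places.
We use the first effect to select edges and the second to count their ends.

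\begin{theorem}\label{thm:up}
With separate budgets, $2$-CCADV-$\Bup$ and $2$-CCADV-$\Bav$ are W[1]-hard.
\end{theorem}
\begin{proof}
Let $(\mathcal G,k)$ be a {\sc Clique} instance, where $k\ge3$ and $\mathcal G$ has at
least $k$ vertices. We put
\[
h=\tbinom k2,\qquad s=3h,\qquad a_X=(s+1)h,\qquad a_Y=k(k-2)=2h-k .
\]
The set $R$ has a rival $x_e$ for each edge $e$ and a rival $y_u$ for each vertex
$u$. The core votes are as follows.
\begin{itemize}
\item For each edge $e=\{u,u'\}$, $V_0$ contains $x_e>y_u$, $x_e>y_{u'}$, and $s-2$
votes with $x_e$ first and a dummy second.
\item For each edge $e$, $V^*$ contains $s+1$ copies of $p>x_e$.
\item For each vertex $u$, $V^*$ contains $k-2$ copies of $y_u>p$.
\end{itemize}
The budgets are $\ell_a=a_X+a_Y$ and $\ell_d=sh$, so $\ell=O(k^4)$. We create enough
unranked dummies to have $m\ge2s+2$. Then $\beta\ge s$ under both rules. We apply
Lemma~\ref{lem:pad} with
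\[
\gamma=(\beta+1)a_X+\beta a_Y,\qquad\sigma(x_e)=\beta-s,\qquad\sigma(y_u)=0 .
\]

\noindent``$\Longrightarrow$'': Take a clique of size $k$. For each of its $h$ edges
$e$, we delete all $s$ votes of $V_0$ that rank $x_e$ and add all votes $p>x_e$. For
each of its vertices $u$, we add all votes $y_u>p$. This meets both budgets, and
$p$ gains $\gamma$ points. For the edges and vertices of the clique,
\begin{align*}
\chg(x_e)&=\beta(s+1)-(\beta+1)s=\beta-s,\\
\chg(y_u)&=(\beta+1)(k-2)-\beta(k-1)=k-2-\beta\le0 .
\end{align*}
All other members of $R$ are untouched and have nonnegative slack. So (P3)
applies.

\noindent``$\Longleftarrow$'': Let $(A,D)$ be a solution that adds $n_X$ votes of the
form $p>x_e$ and $n_Y$ votes of the form $y_u>p$. By (P2) and $|A|\le\ell_a$,
\begin{equation}\label{eq:delta}
0\le\Delta\le\beta(|A|-\ell_a)+(n_X-a_X)\le n_X-a_X\le a_Y<2h .
\end{equation}
For each edge $e$, (P2) gives $\beta\,\add(x_e)-(\beta+1)\del(x_e)\le\beta-s+\Delta$,
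that is,
\begin{equation}\label{eq:x}
\beta\bigl(\add(x_e)-\del(x_e)-1\bigr)\le\del(x_e)-s+\Delta .
\end{equation}
Suppose that $\add(x_e)\ge\del(x_e)+2$. Since $\add(x_e)\le s+1$, we then have
$\del(x_e)<s$, and (\ref{eq:x}) gives $\beta<\Delta$. This contradicts $\beta\ge3h$ and
(\ref{eq:delta}). Hence $\add(x_e)\le\del(x_e)+1$. We call $e$ \emph{selected} if
equality holds. By (\ref{eq:x}), a selected edge has $\del(x_e)\ge s-\Delta$.

Let $b$ be the number of selected edges. Each registered vote ranks at most one
rival $x_e$, so $n_X\le|D|+b\le sh+b$. By (\ref{eq:delta}), $n_X\ge sh+h+\Delta$. Thus
$b\ge h+\Delta$, and
\[
sh\ge|D|\ge b(s-\Delta)\ge(h+\Delta)(s-\Delta)=sh+\Delta(2h-\Delta).
\]
Since $0\le\Delta<2h$, we conclude that $\Delta=0$ and $b=h$, and that every deleted
vote ranks $x_e$ for a selected edge $e$. It also follows that $n_X=a_X$. Then
(\ref{eq:delta}) gives $|A|=\ell_a$, and so $n_Y=a_Y$.

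Let $d(u)$ be the number of selected edges at a vertex $u$. By (P1), a deleted
vote that ranks $y_u$ is a core vote $x_e>y_u$ with $e$ selected. So (P2) yields
$(\beta+1)\add(y_u)\le\beta\,d(u)$. Let $U=\{u\mid\add(y_u)>0\}$. Then
$\add(y_u)\le d(u)-1$ for all $u\in U$, and
\[
2h-k=n_Y\le\sum_{u\in U}d(u)-|U|\le2h-|U| .
\]
On the other hand, $k(k-2)=n_Y\le(k-2)|U|$. Therefore $|U|=k$ and
$\sum_{u\in U}d(u)=2h$. All $\binom k2$ selected edges thus have both ends in $U$,
and $U$ is a clique. \qed
\end{proof}

The proof uses only that the two scores are $\beta+1$ and $\beta$ with $\beta\ge s$.
Taking $\beta=s$ shows that the problem with separate budgets is W[1]-hard with
respect to $\ell+\alpha_1$ if the vector $\langle\alpha_1,\alpha_2\rangle$ is part of the
input. Unless FPT${}={}$W[1], no single algorithm therefore achieves
Theorem~\ref{thm:two}(ii) with a degree that is independent of the vector.

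\section{Conclusion}
We classified constructive control by both adding and deleting votes as FPT or
W[1]-complete in the number of operations. The classification holds in the
unique-winner model for every constant $t$, and it covers the three truncated
Borda variants and all fixed vectors. For the Borda variants, the tractability
of the single operations~\cite{ZWG} does not survive their combination once
$t\ge3$. For $t=2$ it survives under $\Bdown$, while under $\Bup$ and $\Bav$ it
survives only with a shared budget.

Two questions remain. The reduction of Theorem~\ref{thm:up} has
$\ell=\Theta(k^4)$, so it does not show that exhaustive search is nearly optimal for
$t=2$; we do not know whether it is. We also do not know whether the FPT cases
that are NP-hard admit polynomial kernels.

\end{document}
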